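# Gödel Modal Logic over Random Witnessed Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** The witnessed Gödel modal logic $\mathbf{GW}$ is the logic of all finite Gödel Kripke models, and it is PSPACE-complete. We ask which formulas are valid in *almost all* finite models. Let the accessibility degrees and the values of the variables be independent and uniform in $[0,1]$. We construct a formula whose probability of being valid has lower limit 0 and upper limit 1 as the number of worlds grows. We prove that almost sure validity, and the existence of a limit probability, are both $\Pi^0_3$-complete. For crisp models, with uniform values and edge probability $1/2$, we give a one-variable formula with no limit probability and show that almost sure validity is not recursively enumerable.

## 1 Introduction

Gödel modal logics evaluate formulas in Kripke models where truth and accessibility come in degrees from $[0,1]$. The modal operators are interpreted by infima and suprema [3], and a model is *witnessed* if these are always attained. Ferrari, Fiorentini, Giardini and Rodriguez [7] proved that the logic $\mathbf{GW}$ of witnessed models coincides with the logic of finite models and is PSPACE-complete. The crisp counterpart $\mathbf{GW}^{\mathrm c}$ also has the finite model property [8].

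Once the logic of all finite models is understood, it is natural to ask what holds in almost all of them. In first-order logic this change makes things much easier. Finite validity is undecidable, by Trakhtenbrot's theorem. Yet every relational sentence has limit probability 0 or 1 [6, 10], and the limit can be computed in polynomial space [12]. Validity in random classical Kripke models also obeys a zero-one law [14].

Similar laws are known in many-valued settings. Badia, Caicedo and Noguera [2] prove them for finitely valued predicate logics, including the finitely valued Gödel logics, and for Łukasiewicz logic. Grädel, Helal, Naaf and Wilke [11] treat semiring semantics, which includes minimum and maximum but has no implication. Adam-Day, Benedikt and Larrauri [1] obtain convergence for Lipschitz connectives on dense random graphs with real-valued labels. Gödel implication on $[0,1]$ is discontinuous, and it falls outside these results.

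The closest negative results are those of Compton, Henson and Shelah [4] for ordered random structures, and of Shelah and Spencer [17] for certain sparse random graphs. They obtain nonconvergence and undecidability by coding arithmetic on small definable sets, and we borrow this general plan. Their codings rely on first-order quantification. A modal formula cannot even refer back to a world it has left.

In this paper we show that for $\mathbf{GW}$ the first-order picture is reversed. When all degrees are independent and uniform, the probability of validity can oscillate between 0 and 1 (Prop. 6). Almost sure validity is $\Pi^0_3$-complete, which is as hard as its definition allows (Prop. 7). The idea is that the extreme values selected by $\Box$ and $\Diamond$ measure the sizes of definable sets, precisely enough to round real numbers and to compare integer polynomials. For crisp models with edge probability $1/2$, different arguments show that convergence fails with one variable (Prop. 8) and that almost sure validity is not recursively enumerable (Prop. 9).

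## 2 Basic Definitions

Formulas are built from propositional variables and $\bot$ with $\land,\lor,\to,\Box,\Diamond$. We write $\alpha\leftrightarrow\beta$ for $(\alpha\to\beta)\land(\beta\to\alpha)$. A *model* $\langle W,R,e\rangle$ consists of a nonempty set $W$, a map $R:W\times W\to[0,1]$, and a value $e(w,p)\in[0,1]$ for every world $w$ and variable $p$.

We write $\alpha(w)$ for the value of $\alpha$ at $w$. The constant $\bot$ is 0, and $\land,\lor$ are minimum and maximum. The value $a\to b$ is 1 if $a\le b$, and $b$ otherwise. All our models are finite, hence witnessed, and
$$
(\Box\alpha)(w)=\min_{v\in W}\big(R(w,v)\to\alpha(v)\big),\qquad
(\Diamond\alpha)(w)=\max_{v\in W}\big(R(w,v)\land\alpha(v)\big).
$$
A formula is *valid* in a model if it has value 1 at every world.

The *random model* $\mathfrak M_n$ has $W=\{1,\dots,n\}$, with all $R(w,v)$ and $e(w,p)$ independent and uniform in $[0,1]$. The *crisp random model* $\mathfrak M^{\mathrm c}_n$ is defined in the same way, except that $R(w,v)$ is uniform in $\{0,1\}$. Let $\mu_n(\varphi)$ and $\mu_n^{\mathrm c}(\varphi)$ be the probabilities that $\varphi$ is valid in these models. We set
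$$
\mathbf{AS}=\{\varphi\mid\mu_n(\varphi)\to1\},\qquad
\mathbf{AS}^{\mathrm c}=\{\varphi\mid\mu^{\mathrm c}_n(\varphi)\to1\},\qquad
\mathbf{Conv}=\{\varphi\mid\mu_n(\varphi)\text{ converges}\}.
$$
Thus $\mathbf{GW}\subseteq\mathbf{AS}$ and $\mathbf{GW}^{\mathrm c}\subseteq\mathbf{AS}^{\mathrm c}$.

**Lemma 1.** *The sets $\mathbf{AS}$ and $\mathbf{Conv}$ are $\Pi^0_3$.*

*Proof.* With probability 1, the finitely many degrees relevant to $\varphi$ are distinct and lie in $(0,1)$. Validity then depends only on their order, and all orders are equally likely. Hence $\mu_n(\varphi)$ is a rational number computable from $n$ and $\varphi$. Convergence to 1 and the Cauchy condition both have the form $\forall\exists\forall$. ∎

The same argument shows that $\mu_n(\varphi)$ is the limit, as $d\to\infty$, of the proportion of models validating $\varphi$ among the $n$-world models with degrees in $\{0,1/d,\dots,1\}$.

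An event holds *with high probability* (*whp*) if its probability tends to 1 as $n\to\infty$. We put $\kappa=1-n^{-1/3}$.

**Lemma 2.** *Whp, the following hold in $\mathfrak M_n$ for every formula $\alpha$.*

*(i) If $\min_v\alpha(v)\le\kappa$, then $\Box\Box\alpha$ has value $\min_v\alpha(v)$ at every world.*

*(ii) If $\max_v\alpha(v)\le\kappa$, then $\Diamond\Diamond\alpha$ has value $\max_v\alpha(v)$ at every world.*

*In $\mathfrak M^{\mathrm c}_n$, whp both conclusions hold for every $\alpha$, without the bound $\kappa$.*

*Proof.* Consider the event that for all $u,v$ there is $w$ with $R(u,w)>\kappa$ and $R(w,v)>\kappa$. It fails with probability at most $n^2(1-n^{-2/3})^{n-2}$ in $\mathfrak M_n$, and at most $n^2(3/4)^{n-2}$ in $\mathfrak M_n^{\mathrm c}$. The inequalities $\Box\Box\alpha\ge\min\alpha$ and $\Diamond\Diamond\alpha\le\max\alpha$ always hold. A path $u,w,v$ as above, ending where the extremum is attained, gives equality at $u$. ∎

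**Example.** By Lemma 2, whp $\Box\Box p\to\Box\Box q$ is valid iff $\min p\le\min q$. Its limit probability is $1/2$ in both models. So the zero-one law fails for a simple reason, and the real question is whether limits exist and can be determined. ◇

## 3 The Random Model $\mathfrak M_n$

Let $L=\ln n$. For nonnegative random variables, $X\approx Y$ means that, for some constant $C$, whp $|X-Y|\le CL^{-1/3}Y$. This relation is preserved by sums, products and fixed positive powers, and by quotients of positive quantities. By Chebyshev's inequality, a binomial variable $X$ with mean $Y$ satisfies $X\approx Y$ if $Y=0$ or $Y\ge L/2$.

Formulas never depend on $n$. We use them to denote random objects as follows.

- A *level* is a random number $\theta<1$ for which some formula, also written $\theta$, whp has value $\theta$ at every world. Its *gap* is $1-\theta$.
- A formula $\alpha$ *names* a random set $A\subseteq W$ *below* a random number $\theta<1$ if whp $\alpha=1$ on $A$ and $\alpha\le\theta$ outside $A$.

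A name below $\theta$ is also a name below any larger number less than 1. Unions are named by disjunctions.

We construct sets and levels directly from the random data, in a fixed finite number of steps. Each step *reads* some new variables and some entries $R(w,v)$ not read before. Its input depends only on earlier readings. Conditionally on these, the numbers it reads are therefore independent and uniform, and all estimates are made under this conditioning. That our formulas denote the intended objects follows deterministically from finitely many whp events, including that of Lemma 2; we never condition on the latter. Where a definition fails on an event of vanishing probability, it is completed arbitrarily.

To have a supply of unread entries, we split $W$ into blocks. Fix integers $r>k\ge9$, to be chosen later, and put
$$\varepsilon=(rL/n)^{1/k}.$$
Read variables $b_1,\dots,b_r$. The $i$-th *block* consists of the worlds at which $b_i$ has the least value among them. Its size is $\approx n/r=L\varepsilon^{-k}$. The formula $\bigwedge_j(b_i\to b_j)$ has value 1 on this block and $\min_jb_j$ elsewhere. Since $n(3\varepsilon)^r\to0$, it names the block below $1-3\varepsilon$.

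Let $\alpha,\sigma$ name $A,S$ below a level $\theta$ with gap $\gamma$, and let $p$ be a new variable. We define two *filters at level $\theta$*:
$$
A[*]=\{w\in A\mid p(w)>\theta\},\qquad
A[S]=\{w\in A\mid R(w,v)>\theta\text{ for some }v\in S\}.
$$
The first reads $p$, and the second reads $R$ on $A\times S$. The value $(x\to\theta)\to\theta$ is 1 if $x>\theta$, and $\theta$ otherwise. Hence these sets are named below $\theta$ by
$$\alpha\land((p\to\theta)\to\theta)\qquad\text{and}\qquad\alpha\land((\Diamond\sigma\to\theta)\to\theta).$$
Their sizes are binomial, so
$$|A[*]|\approx\gamma|A|,\qquad |A[S]|\approx\gamma|A||S|,\tag{1}$$
provided that whp the right-hand side is 0 or at least $2L/3$ and, in the second case, $\gamma|S|\le1/L$.

The next lemma converts the size of a set into a truth value.

**Lemma 3.** *Fix $s\ge1$ and put $g=(L/|A|)^{1/s}$. Assume that whp $n^{-1/4}\le g\le1/L$, and that $\alpha$ names $A$ below $1-2g$. By reading new variables and $R$ on $W\times A$, we obtain a level with gap $\approx g$.*

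*Proof.* Take new variables $p_1,\dots,p_{s-1}$ and set
$$
f(w)=\max_{v\in A}\min\{R(w,v),p_1(v),\dots,p_{s-1}(v)\},\qquad\theta=\min_{w\in W}f(w).
$$
Let $\delta=L^{-1/3}$ and $x=(1\pm\delta)g$. Let $A_x$ be the set of $v\in A$ at which every $p_i$ exceeds $1-x$. Its size is binomial with mean $|A|x^{s-1}\ge L^2/2$. Whp its relative deviation from the mean is at most $L^{-1/2}$, and then
$$x|A_x|=L(1\pm s\delta+o(\delta)).$$
Given $A_x$, the $n$ events $f(w)\le1-x$ are independent. Each has probability
$$(1-x)^{|A_x|}=n^{-1}\exp\big(\mp(s+o(1))L^{2/3}\big).$$
With the upper sign whp none of them occurs, and with the lower sign whp at least one does. Thus whp $(1-\delta)g\le1-\theta<(1+\delta)g$.

In particular $1-2g<\theta\le\kappa$. So the worlds outside $A$ do not affect $\Diamond(\alpha\land p_1\land\dots\land p_{s-1})$, which has value $f(w)$ at every $w$. By Lemma 2, the formula $\Box\Box\Diamond(\alpha\land p_1\land\dots\land p_{s-1})$ has value $\theta$ everywhere. ∎

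We also need an operation that rounds a real number to an integer. This is the source of oscillation.

**Lemma 4.** *Let $\theta$ be a level with gap $\gamma$. Let $T$, $B$ and a block $I$ disjoint from $B$ be named below $\theta$. Put*
$$a=\gamma^2|B|,\qquad t=\ln|T|,\qquad\delta=t^{-1/3}.$$
*Assume that $t\to\infty$ in probability and that whp $a\ge1/2$ and $n^{-1/4}\le\gamma\le L^{-4}$. By reading a new variable and $R$ on $B\times I$ and $T\times B$, we obtain a level $\theta'>\theta$ with gap $\approx\gamma$ and a set $S\subseteq I$ named below $\theta'$ such that whp*
$$\lceil(1-\delta)t/a\rceil\le|S|\le\lceil(1+\delta)t/a\rceil .$$

*Proof.* Let $q$ be new. List the worlds of $I'=\{v\in I\mid q(v)>\theta\}$ as $v_1,v_2,\dots$, with increasing values $q_j=q(v_j)$. With the conventions $\min\emptyset=\infty$ and $q_\infty=1$, define
$$
f(w)=\min\{j\mid R(w,v_j)>q_j\},\qquad
G(u)=\min\{f(w)\mid w\in B,\ R(u,w)>q_{f(w)}\}.
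$$
Put $J=\max_{u\in T}G(u)$, $S=\{v_1,\dots,v_J\}$ and $\theta'=q_J$. These depend only on the input and the stated readings.

We first estimate $J$. Let $J_0=\lceil4L\rceil$. The number of $v\in I$ with $\theta<q(v)\le\theta+n^{-1/2}$ is binomial with mean $\approx\sqrt n/r$. Hence whp $v_{J_0}$ exists and
$$1-q_j=\gamma\,(1+O(n^{-1/4}))\qquad\text{for all }j\le J_0.\tag{2}$$

Condition on $q$, and let $B_j=\{w\in B\mid f(w)\le j\}$. For $1\le j\le J_0$, its size is binomial with mean
$$|B|(1-q_1\cdots q_j)=(aj/\gamma)(1+O(1/L))\ge L^4/3 .$$
A relative deviation above $1/L$ has probability at most $3/L^2$. By the union bound, whp $|B_j|=(aj/\gamma)(1+O(1/L))$ for all these $j$.

Condition also on $R$ restricted to $B\times I$. The variables $G(u)$, for $u\in T$, are now independent, and for $0\le j\le J_0$
$$\Pr[G(u)>j]=\prod_{w\in B_j}q_{f(w)}=\exp\big(-aj(1+O(1/L))\big).$$
Let $j^+=\lceil(1+\delta)t/a\rceil$ and $j^-=\lceil(1-\delta)t/a\rceil-1$. Since $t\le L$, whp both lie between 0 and $J_0$, and
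$$
\Pr[J>j^+]\le e^{-\delta t+O(1)},\qquad\Pr[J\le j^-]\le\exp\big(-e^{\delta t-O(1)}\big).
$$
Both bounds tend to 0, which proves the estimate for $|S|$. By (2), whp $\theta'\le\kappa$, and $1-\theta'\approx\gamma$.

It remains to give the formulas. Let $\tau,\beta,\iota$ name $T,B,I'$ below $\theta$; note that $I'$ is a filter of $I$. The formula $\iota\to(q\lor\theta)$ has value $q_j$ at $v_j$ and 1 outside $I'$. Hence $\Box(\iota\to(q\lor\theta))$ has value $q_{f(w)}>\theta$ at $w$. It follows that
$$\lambda=\Box\big(\beta\to\Box(\iota\to(q\lor\theta))\big)$$
has value $q_{G(u)}$ at $u$. By Lemma 2, $\Diamond\Diamond(\tau\land\lambda)$ has value $\theta'$ everywhere. Finally, $\iota\land(q\to\theta')$ names $S$ below $\theta'$. ∎

We now combine these operations. A *root sequence* is a tuple $\bar x=(x_0,\dots,x_m)$ of positive integers such that $x_i=\lceil\sqrt{x_{i+1}}\,\rceil$ for all $i<m$. Equivalently,
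$$0\le x_i^2-x_{i+1}\le2x_i-2\qquad(i<m).\tag{3}$$
We write $\ln_c$ and $\exp_c$ for $c$-fold iterates.

**Lemma 5.** *Let $\Phi(z,h,x_0,\dots,x_m)$ be a Boolean combination of polynomial inequalities with integer coefficients, and let $c\ge2$. One can compute a formula $\varphi$ and an integer $\ell\ge1$ for which there are random natural numbers $Z,H,X_0,\dots,X_m$ with the following properties.*

*(i) Whp, $\varphi$ is valid in $\mathfrak M_n$ iff $\Phi(Z,H,\bar X)$ holds.*

*(ii) For every $z\in\mathbb N$, $\Pr[Z=z]$ tends to some $\pi_z>0$, and $\sum_z\pi_z=1$.*

*(iii) $H/\ln_cn\to1$ in probability.*

*(iv) If $\bar x$ ranges over root sequences with $x_0\to\infty$, and $n=n(\bar x):=\lceil\exp((x_m-\frac12)^\ell)\rceil$, then $\Pr[\bar X=\bar x]\to1$.*

*Proof.* Let $D\ge1$ bound the degrees in $\Phi$. Set
$$\ell=13D,\qquad s_i=2^{m-i+1}\ell\quad(0\le i\le m),\qquad k=s_0+1.$$
The number of blocks used below depends only on $\Phi$ and $c$. We choose $r$ larger than this number and than $k$.

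*(Step 1) Sets and levels of prescribed size.* Lemma 3, applied to a block with $s=k$, gives a level $\theta_0$ with gap $\approx\varepsilon$. With filters at level $\theta_0$ we build sets of two types, whose sizes follow from (1).

- A set of type $U_i$, where $0\le i\le k$, is a block filtered $k-i$ times by $[*]$. Its size is $\approx L\varepsilon^{-i}$.
- A set of type $V_s$, where $1\le s<k$, is $A[S]$ with $A$ of type $U_{s+1}$ and $S$ of type $U_0$. Its size is $\approx L^2\varepsilon^{-s}$.

Each time such a set is needed, we build it from new blocks and variables. Lemma 3, applied with exponent $s$ to a set of type $V_s$, gives a level with gap $\approx\varepsilon L^{-1/s}$. We call it an *$s$-level*. Whp it exceeds $\theta_0$.

*(Step 2) The numbers $X_i$.* For each $i$, apply Lemma 4 to an $s_i$-level, with $T=W$, a set $B$ of type $U_2$, and a new block $I$. Let $X_i$ be the size of the resulting set. Here $t=L$ and $a\approx L^{1-2/s_i}$.

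Put $\rho_i=L^{2/s_i}$. Then $\rho_{i+1}=\rho_i^2$ and $\rho_m=L^{1/\ell}\le L^{1/13}$. Since $\frac13-\frac1{13}>\frac14$, whp
$$\lceil\rho_i-L^{-1/4}\rceil\le X_i\le\lceil\rho_i+L^{-1/4}\rceil .$$

Let $n=n(\bar x)$, so that $\rho_m=x_m-\frac12+o(1)$. The identity $\lceil\sqrt{\lceil y\rceil}\,\rceil=\lceil\sqrt y\,\rceil$ gives $\lceil\rho_i\rceil=x_i$ for every $i$. If some $\rho_i$ were within $L^{-1/4}$ of an integer, its power $\rho_m$ would be within $O(\rho_mL^{-1/4})=o(1)$ of an integer. This is impossible for large $x_0$, and (iv) follows.

*(Step 3) The numbers $H$ and $Z$.* Start with a 2-level and $T=W$, and apply Lemma 4 $c$ times. Each application uses a new block $I$ and a new set $B$ of type $U_2$. Its output $S,\theta'$ is the next input $T,\theta$. Throughout, the gap is $\approx\varepsilon L^{-1/2}$, so $a\approx1$ and $|S|/\ln|T|\to1$ in probability. The size $H$ of the last set satisfies (iii).

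Let $\theta^*$ be the last level. Its gap is $\gamma^*\approx\varepsilon L^{-1/2}$. Since every $s_i>2$, whp $\theta^*$ exceeds all earlier levels.

Take a new block $I$, named by $\iota$, and new variables $p,q$. The set $\{v\in I\mid p(v)\le\min_wq(w)\}$ is named below $\theta^*$ by $\iota\land(p\to\Box\Box q)$. Let $Z$ be its size. When the $|I|$ values of $p$ on $I$ and the $n$ values of $q$ are sorted together, $Z$ counts the values preceding the first value of $q$. Hence $\Pr[Z=z]\to r/(r+1)^{z+1}$, which proves (ii).

*(Step 4) Polynomials.* Write $\bar K=(Z,H,\bar X)$. Each entry of $\bar K$ is whp at most $2L^{1/\ell}$, and it is the size of a set named below $\theta^*$. The filters in this step are at level $\theta^*$, apart from those used to build sets of type $U_i$ and $V_s$.

A *copy* of an entry $K=|S|$ is a set $A[S]$, where $A$ is a new set of type $V_1$. A copy of the number $K=1$ is $A[*]$, for such an $A$. By (1), a copy of $K$ has size $\approx L^{3/2}K$.

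Write a monomial as $K_1\cdots K_D$, each factor being 1 or an entry of $\bar K$. Take separate copies $S_1,\dots,S_D$ of the factors and a new set $A$ of type $U_{D+2}$. Since $\gamma^*|S_j|\approx\varepsilon LK_j$, repeated use of (1) gives
$$\big|A[S_1]\cdots[S_D]\big|\approx L^{D+1}\varepsilon^{-2}K_1\cdots K_D .$$

Let $P$ be a polynomial of degree at most $D$, with natural coefficients and positive constant term. Write it as a sum of monomials, with repetitions, and take the union of the corresponding sets. They lie in distinct blocks, so the union has size $\approx L^{D+1}\varepsilon^{-2}P(\bar K)$. Lemma 3 applies to it with $s=1$, because here $g=n^{-2/k+o(1)}$. We get a level $\theta_P$ with
$$1-\theta_P\approx\frac{\varepsilon^2L^{-D}}{P(\bar K)}.\tag{4}$$

Over the natural numbers, $\Phi$ is equivalent to a combination by $\land$ and $\lor$ of inequalities $P\le Q$, where $P,Q$ have natural coefficients and degree at most $D$. The integers $2P(\bar K)+1$ and $2Q(\bar K)+2$ are distinct, and whp they are $O(L^{1/13})$. Their ratio therefore differs from 1 by much more than the error $O(L^{-1/3})$ in (4). So whp the formula
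$$\theta_{2P+1}\to\theta_{2Q+2}$$
has the same value at every world, and this value is 1 iff $P(\bar K)\le Q(\bar K)$. Replacing each inequality by its formula gives $\varphi$ and proves (i).

Finally, we check that no entry of $R$ is read twice. Group the entries $R(w,v)$ by the block of $v$. If this block serves as $I$ in Lemma 4, they are read first for $w$ in the associated set $B$, and later for $w$ in the pairwise distinct new blocks used for copies. For the block defining $Z$, only the readings for copies occur. For every other block, at most one operation reads such entries. ∎

A first consequence is that convergence fails as badly as possible.

**Proposition 6.** *There is a formula $\varphi$ with $\liminf_n\mu_n(\varphi)=0$ and $\limsup_n\mu_n(\varphi)=1$.*

*Proof.* Apply Lemma 5 to the condition $x_1=x_0^2$, with $m=1$ and $c=2$. For $x\ge2$, both $(x,x^2)$ and $(x,x^2-1)$ are root sequences. By (i) and (iv), $\mu_n(\varphi)$ tends to 1 along $n(x,x^2)$ and to 0 along $n(x,x^2-1)$. ∎

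To determine the complexity, we use a bounded form of the Matiyasevich–Robinson–Davis–Putnam theorem.

**(B)** *For every $\Delta_0$ formula $\psi(\bar u)$ of arithmetic there are an integer polynomial $P$ and a constant $c_0$ such that $\psi(\bar u)$ holds iff $P(\bar u,\bar y)=0$ for some natural numbers $\bar y$. In that case all $y_i$ can be chosen at most $\exp_{c_0}(\sum_ju_j)$.*

Gaifman and Dimitracopoulos [9] prove the equivalence in $I\Delta_0+\exp$. The bound then follows from Parikh's theorem [16] in its version for that theory: witnesses of provable $\forall\exists\Delta_0$ sentences are bounded by a fixed iterate of the exponential.

**Proposition 7.** *The sets $\mathbf{AS}$ and $\mathbf{Conv}$ are $\Pi^0_3$-complete under many-one reductions.*

*Proof.* By Lemma 1, only hardness remains. Let $A\subseteq\mathbb N$ be $\Pi^0_3$. Finiteness of recursively enumerable sets is $\Sigma^0_2$-complete. Hence there is a $\Delta_0$ formula $\psi_0$ such that $u\in A$ iff $\{y\mid\exists t\,\psi_0(u,z,y,t)\}$ is finite for every $z$. Let $\psi(u,z,j)$ say that $j=y+t$ for some $y$ and its least witness $t$. Then $\psi$ is $\Delta_0$, and
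$$u\in A\quad\text{iff}\quad\{j\mid\psi(u,z,j)\}\text{ is finite for every }z.$$

Take $P(u,z,j,y_1,\dots,y_{m-1})$ and $c_0$ from (B). Write $d_i=x_i^2-x_{i+1}$ for $0\le i<m$, and let $\Psi_u(z,h,\bar x)$ be the condition
$$
d_0\ge h\ \land\ \bigwedge_{i<m}d_i\ge0\ \land\ P(u,z,d_0,d_1,\dots,d_{m-1})=0 .
$$
Let $\varphi_u$ be the formula that Lemma 5 computes from the negation of $\Psi_u$, with $c=c_0+3$. Since $\mathbf{AS}\subseteq\mathbf{Conv}$, it suffices to prove:

(A) if $u\in A$, then $\varphi_u\in\mathbf{AS}$;

(A′) if $u\notin A$, then $\varphi_u\notin\mathbf{Conv}$.

Let $u\in A$ and fix $z_0$. There is a bound $j_0$ on all $j$ such that $\psi(u,z,j)$ holds for some $z\le z_0$. If $\Psi_u(Z,H,\bar X)$ holds, then $\psi(u,Z,j)$ holds for some $j\ge H$. Hence $Z>z_0$ or $H\le j_0$. By Lemma 5(i)–(iii),
$$\limsup_n\,(1-\mu_n(\varphi_u))\le\sum_{z>z_0}\pi_z .$$
Letting $z_0\to\infty$ proves (A).

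Let $u\notin A$, and fix $z$ such that $\psi(u,z,j)$ holds for infinitely many $j$. For each such $j$, choose a solution $\bar y$ bounded by $M=\exp_{c_0}(u+z+j)$. Put
$$(d_0,\dots,d_{m-1})=(j,\bar y),\qquad x_0=\lceil M\rceil+2,\qquad x_{i+1}=x_i^2-d_i .$$
By induction $x_i\ge x_0\ge d_i+2$, so $\bar x$ is a root sequence by (3). Moreover $x_m\le x_0^{2^m}$. For $n=n(\bar x)$ and large $j$ we get
$$\ln\ln n\le\ell\,2^m\ln x_0\le M,\qquad\text{hence}\qquad\ln_cn\le\ln(u+z+j).$$
Along these $n$, whp $\bar X=\bar x$ and $H\le j$. If also $Z=z$, then $\Psi_u(Z,H,\bar X)$ holds. Therefore $\liminf_n\mu_n(\varphi_u)\le1-\pi_z<1$.

On the other hand, consider the root sequences with all $d_i=0$. Along the corresponding $n$, whp $\Psi_u(Z,H,\bar X)$ fails, because $H>0$. So $\limsup_n\mu_n(\varphi_u)=1$, and (A′) follows. ∎

## 4 The Crisp Random Model $\mathfrak M_n^{\mathrm c}$

The previous section relies on the sparse relations $R(w,v)>\theta$, which have no direct counterpart in $\mathfrak M_n^{\mathrm c}$. Here we use instead that the rank of the witness of $\Box p$ is geometrically distributed. The probability of a tie for the maximum of geometric variables is known to oscillate [5], and a short formula detects a related event.

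**Proposition 8.** *Let $\chi=(p\to\Box\Box p)\to(\Diamond\Diamond\Box p\to\Diamond\Box p)$. Then*
$$\mu_n^{\mathrm c}(\chi)=1-F(n)+o(1),\qquad\text{where}\quad F(x)=\sum_{j\in\mathbb Z}\big(e^{-3x/2^j}-e^{-4x/2^j}\big),$$
*and this sequence does not converge.*

*Proof.* Condition on $p$, and list the worlds as $v_1,\dots,v_n$ by increasing value of $p$. Let $G(w)$ be the least $j$ with $R(w,v_j)=1$. We extend each row of $R$ by further coin tosses, which whp changes no $G(w)$ and is needed for none. The $G(w)$ are then independent, with $\Pr[G(w)=j]=2^{-j}$, and whp $(\Box p)(w)=p(v_{G(w)})$ for all $w$.

Assume this event and that of Lemma 2. At $w\ne v_1$, the antecedent of $\chi$ has value $p(v_1)$ and the consequent is at least $p(v_1)$, so $\chi(w)=1$. At $v_1$ the antecedent is 1. Thus $\chi$ is valid iff $G$ attains its maximum at a successor of $v_1$.

Whp $v_1$ itself does not attain the maximum, so we may consider only the other $n-1$ worlds. For these, all the variables $G(w)$ and $R(v_1,w)$ are independent. For $j\ge2$, the probability that their maximum is $j-1$ and no successor of $v_1$ attains it is
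$$(1-3\cdot2^{-j})^{n-1}-(1-4\cdot2^{-j})^{n-1}.$$
Put $y=n2^{-j}$. For $n\ge3$, both this term and $e^{-3y}-e^{-4y}$ lie between 0 and $ye^{-y}$. Their difference tends to 0 uniformly for $y$ in any compact subset of $(0,\infty)$. Summing over $j$ gives $1-\mu^{\mathrm c}_n(\chi)=F(n)+o(1)$.

The function $t\mapsto F(2^t)$ is continuous and has period 1. With $\sigma=2\pi i/\ln2$,
$$
\int_0^1F(2^t)e^{2\pi it}\,dt=\frac1{\ln2}\int_0^\infty(e^{-3x}-e^{-4x})x^{\sigma-1}dx=\frac{\Gamma(\sigma)(3^{-\sigma}-1)}{\ln2}.
$$
This is nonzero, since $\Gamma$ has no zeros and $\log_23$ is not an integer. So the function is not constant. Every point of $\mathbb R/\mathbb Z$ is an accumulation point of the sequence $\log_2n$, hence $F(n)$ does not converge. ∎

For undecidability, we use that a random variable takes distinct values at distinct worlds, so its values identify the worlds. Key constraints play a similar role in description logics with concrete domains [15].

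**Proposition 9.** *The set $\mathbf{AS}^{\mathrm c}$ is not recursively enumerable.*

*Proof.* Consider quasi-identities
$$u_1=v_1\ \&\ \dots\ \&\ u_l=v_l\ \Rightarrow\ u_0=v_0,\tag{5}$$
where $u_j,v_j$ are nonempty words over letters $1,\dots,m$. By Gurevich's theorem [13], it is undecidable whether (5) holds in all finite semigroups. Failure in some finite semigroup is recursively enumerable, so truth in all of them is not. We construct a formula $\varphi$ that belongs to $\mathbf{AS}^{\mathrm c}$ iff (5) holds in all finite semigroups.

Take variables $p,q,z,y,c_0,\dots,c_m$ and define
$$
\begin{aligned}
\theta&=\Box\Box q\lor\Diamond\Diamond((p\to\Box\Box q)\land z), & y'&=y\lor\theta,\\
\delta&=(p\to\Box\Box q)\land((y\to\theta)\to\theta), & \gamma_i&=\delta\land(c_i\to\theta).
\end{aligned}
$$
Write $\Box_i\alpha$ for $\Box(\gamma_i\to\alpha)$. For a word $u=i_1\dots i_s$ over $0,\dots,m$, let $t_u=\Box_{i_1}\cdots\Box_{i_s}y'$. Let $\eta$ be the conjunction of the following formulas:

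(a) $\Box_iy'\leftrightarrow\Diamond(\gamma_i\land y)$, for $0\le i\le m$;

(b) $t_{0i}\leftrightarrow t_i$, for $1\le i\le m$;

(c) $t_{u_j0}\leftrightarrow t_{v_j0}$, for $1\le j\le l$.

We set
$$\varphi=\Box\Box\big(\delta\to(\eta\lor\theta)\big)\to\Big(\big(\delta\to(t_{u_00}\leftrightarrow t_{v_00})\big)\lor\Diamond\Diamond y'\Big).$$

We first analyse $\varphi$ on the event of Lemma 2, assuming that the values of the variables are distinct and lie in $(0,1)$. Let $D_0=\{w\mid p(w)\le\min q\}$. The formula $\theta$ has a constant value below 1, namely the largest of $\min q$ and the values of $z$ on $D_0$. The formulas $\delta$ and $\gamma_i$ have value 1 on
$$D=\{w\in D_0\mid y(w)>\theta\}\qquad\text{and}\qquad C_i=\{w\in D\mid c_i(w)\le\theta\},$$
respectively, and value at most $\theta$ elsewhere.

If $\alpha\ge\theta$ everywhere, then $(\Box_i\alpha)(w)$ is the minimum of $\alpha$ over the successors of $w$ in $C_i$, or 1 if there are none. The formula $\Diamond(\gamma_i\land y)$ gives the maximum of $y$ over these successors, or at most $\theta$ if there are none. As $y$ is injective, (a) has value 1 at $w$ iff $w$ has exactly one successor in $C_i$. We denote it by $w\cdot i$. If (a) has value 1 throughout $D$ for every $i$, then words act on $D$, and $t_u(w)=y(w\cdot u)$ for $w\in D$.

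The antecedent of $\varphi$ is 1 if $\eta=1$ throughout $D$. Otherwise it is at most $\max y'<1$, which is the value of $\Diamond\Diamond y'$. Hence $\varphi$ is *not* valid iff the following conditions hold:

- the action on $D$ is defined;
- $w\cdot0i=w\cdot i$ and $w\cdot u_j0=w\cdot v_j0$, for all $w\in D$ and $i,j\ge1$;
- $w\cdot u_00\ne w\cdot v_00$ for some $w\in D$.

Suppose that they hold. Interpret each letter $i\ge1$ as the map $w\mapsto w\cdot i0$ on $C_0$. A word $u$ then acts as $w\mapsto w\cdot u0$, so the premises of (5) are true. Its conclusion fails at $w\cdot0$, where $w$ is as in the third condition. Thus (5) fails in the finite semigroup of maps on $C_0$. It follows that if (5) holds in all finite semigroups, then $\mu_n^{\mathrm c}(\varphi)\to1$.

Conversely, let (5) fail in a finite semigroup under an assignment $i\mapsto s_i$. Adjoin an identity $s_0$ to obtain a monoid $S$. Consider the graph on $S\times\{0,\dots,m\}$ with all the edges $(x,i)\to(xs_j,j)$, and let $d$ be its number of vertices. With $C_j=S\times\{j\}$, this graph satisfies the three conditions.

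We have $\Pr[|D_0|=d]\to2^{-d-1}$, and whp $\min q<1/3$. Given such values of $p$ and $q$, identify $D_0$ with the vertex set of the graph. Consider the following requirements:

- the edges inside $D_0$ are those of the graph;
- $1/3<z<2/3<y$ on $D_0$;
- $c_j<1/3$ on $S\times\{j\}$, and $c_j>2/3$ on the rest of $D_0$.

They hold together with probability $2^{-d^2}3^{-d(m+3)}$, which does not depend on $n$. On the event of Lemma 2, they imply that $\varphi$ is not valid. Hence $\limsup_n\mu^{\mathrm c}_n(\varphi)<1$. ∎

## 5 Conclusions and Future Work

Validity in all finite Gödel Kripke models has a terminating calculus and is decidable in polynomial space [7]. Validity in almost all of them, under the uniform distribution, is $\Pi^0_3$-complete. So it has no effective calculus at all, and the same is true in the crisp case. By the standard translation, Propositions 6 and 7 also hold for the probability that a sentence of two-variable first-order Gödel logic has value 1. For every fixed finite set of truth values, in contrast, a zero-one law holds and the limit is computable [2].

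Several questions remain open. We have not determined the exact degree of $\mathbf{AS}^{\mathrm c}$, nor whether crisp probabilities can oscillate all the way between 0 and 1. Our constructions use both modal operators, which are not interdefinable [7], so the $\Box$-fragment and the $\Diamond$-fragment may behave better. Finally, the formulas of Section 3 take values close to 1 even when they are not valid. We do not know whether the *expected truth value* of every formula converges in $\mathfrak M_n$.

## References

1. S. Adam-Day, M. Benedikt, A. Larrauri. Convergence laws for extensions of first-order logic with averaging. *LICS 2025*; arXiv:2504.14270.
2. G. Badia, X. Caicedo, C. Noguera. Asymptotic truth-value laws in many-valued logics. arXiv:2306.13904.
3. X. Caicedo, R. O. Rodríguez. Bi-modal Gödel logic over [0,1]-valued Kripke frames. *J. Logic Comput.* 25, 2015.
4. K. J. Compton, C. W. Henson, S. Shelah. Nonconvergence, undecidability, and intractability in asymptotic problems. *Ann. Pure Appl. Logic* 36, 1987.
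5. B. Eisenberg, G. Stengle, G. Strang. The asymptotic probability of a tie for first place. *Ann. Appl. Probab.* 3, 1993.
6. R. Fagin. Probabilities on finite models. *J. Symbolic Logic* 41, 1976.
7. M. Ferrari, C. Fiorentini, P. Giardini, R. O. Rodriguez. A Gödel modal logic over witnessed models. *AiML 2026*; arXiv:2606.31906.
8. M. Ferrari, C. Fiorentini, R. O. Rodriguez. A Gödel modal logic over witnessed crisp models. *TABLEAUX 2025*.
9. H. Gaifman, C. Dimitracopoulos. Fragments of Peano's arithmetic and the MRDP theorem. In *Logic and Algorithmic*, Monogr. Enseign. Math. 30, 1982.
10. Y. V. Glebskii, D. I. Kogan, M. I. Liogon'kii, V. A. Talanov. Range and degree of realizability of formulas in the restricted predicate calculus. *Cybernetics* 5, 1969.
11. E. Grädel, H. Helal, M. Naaf, R. Wilke. Zero-one laws and almost sure valuations of first-order logic in semiring semantics. *LICS 2022*; arXiv:2203.03425.
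12. E. Grandjean. Complexity of the first-order theory of almost all finite structures. *Information and Control* 57, 1983.
13. Y. Gurevich. The word problem for certain classes of semigroups. *Algebra i Logika* 5, 1966.
14. J. Y. Halpern, B. Kapron. Zero-one laws for modal logic. *Ann. Pure Appl. Logic* 69, 1994.
15. C. Lutz, C. Areces, I. Horrocks, U. Sattler. Keys, nominals, and concrete domains. *J. Artif. Intell. Res.* 23, 2005.
16. R. Parikh. Existence and feasibility in arithmetic. *J. Symbolic Logic* 36, 1971.
17. S. Shelah, J. Spencer. Zero-one laws for sparse random graphs. *J. Amer. Math. Soc.* 1, 1988.
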